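# Sparse Offline Reinforcement Learning with Cellwise Corruption: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline reinforcement learning (RL) in sparse linear MDPs when each feature may be corrupted on its own $\epsilon$-fraction of the trajectories. In high dimension this can leave no trajectory intact. Under all-policy coverage, value iteration still achieves suboptimality of order $\sqrt\epsilon$. Under single-policy concentrability $\kappa$, the exponent changes. With at least order $1/(\kappa\epsilon)$ actions, the large-sample minimax suboptimality is $H^2(\kappa\epsilon)^{1/3}$ up to logarithmic factors, whenever this quantity is at most one. The lower bound holds for MDPs with six relevant features, against an adversary who alters only irrelevant features. The upper bound is attained by an actor–critic method that limits the actor's sensitivity to individual features. If the covered policy is greedy for an $\ell$-sparse score, the rate becomes $H^2\min\{\sqrt{\kappa\ell\epsilon},(\kappa\epsilon)^{1/3}\}$, and this is also tight up to logarithms. Robustness therefore depends on the sparsity of the covered policy, and a sparse model alone does not provide it.

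## 1 INTRODUCTION

Sparse linear MDPs let a learner collect $d$ candidate features while needing far fewer than $d$ trajectories. Tran et al. (2025) studied this model with contaminated offline data. They gave a pessimistic actor–critic (AC) method whose corruption term is $\tilde O(H^3\sqrt{\kappa s\epsilon})$. Here $H$ is the horizon, $s$ the sparsity, $\kappa$ the single-policy concentrability, and $\epsilon$ the fraction of corrupted trajectories.

Counting corrupted trajectories becomes restrictive when $d$ exceeds the sample size $N$. Large feature sets are assembled from many sensors or models, which can fail separately. If each feature is wrong just once, every trajectory may be corrupted. Sparsity seems to offer protection, since most of these errors fall on features that affect neither rewards nor transitions. This leads to our question:

*What is the price of giving every feature its own corruption budget? In particular, can corrupted irrelevant features do more harm than corrupted trajectories?*

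We answer both parts.

1. **With broad coverage, value iteration suffices.** A variant of least-squares value iteration (LSVI) has corruption term $H^2\sqrt{\kappa\epsilon}$ under all-policy coverage and $H^2s\epsilon/\xi$ under uniform coverage $\xi$ (Proposition 3).

2. **A stable AC method under single-policy coverage.** With $A$ actions, we obtain the corruption term $H^2(\kappa\epsilon\log A)^{1/3}$, without knowing $\kappa$ (Theorem 1). If the covered policy is greedy for an $\ell$-sparse score, we also obtain $H^2\sqrt{\kappa\ell\epsilon}$ (Theorem 2).

3. **A matching lower bound from irrelevant features.** For $A\ge 9/(\kappa\epsilon)$, the smaller of these two terms is optimal up to a factor $\log^{1/3}(1/(\kappa\epsilon))$, in the range where it is at most one (Theorem 3). The adversary never changes a reward, an action or a relevant feature.

Rewriting $\epsilon N$ whole trajectories costs only $O(H^2\sqrt{\kappa\epsilon})$ (Remark 1), so the answer to the second part is yes. Full proofs are in the appendices.

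### 1.1 Related works

| | Corruption | Coverage | Corruption term |
|---|---|---|---|
| Tran et al. (2025) | trajectories | uniform | $\tilde O(H^3s\sqrt\epsilon/\xi)$ |
| Tran et al. (2025) | trajectories | single-policy | $\tilde O(H^3\sqrt{\kappa s\epsilon})$ |
| Proposition 3 | cellwise | uniform | $O(H^2s\epsilon/\xi)$ |
| Proposition 3 | cellwise | all-policy | $O(H^2\sqrt{\kappa\epsilon})$ |
| Theorems 1, 3 | cellwise | single-policy | $\tilde\Theta(H^2(\kappa\epsilon)^{1/3})$ |
| Theorems 1–3 | cellwise | single $\ell$-greedy policy | $\tilde\Theta(H^2\min\{\sqrt{\kappa\ell\epsilon},(\kappa\epsilon)^{1/3}\})$ |

*Table 1. Corruption terms for a constant norm bound. Trajectory corruption is a special case of cellwise corruption at the same $\epsilon$. The lower bounds hold in the range of Theorem 3.*

**Offline RL.** Our algorithm follows the pessimistic AC scheme of Zanette et al. (2021) and Xie et al. (2021), with a Bellman error statistic in the style of Antos et al. (2008). Its actor uses the coordinate sampling of Grigoriadis and Khachiyan (1995). Sparse MDPs with clean data are studied offline by Hao et al. (2021) and online by Golowich et al. (2024).

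**Corruption-robust offline RL.** Zhang et al. (2022), Ye et al. (2023) and Tran et al. (2025) charge the adversary per sample or per trajectory. Converting a per-feature budget to a per-trajectory budget can multiply $\epsilon$ by $dH$. We know of no earlier minimax result for RL with per-feature budgets.

**Cellwise corruption.** Our model adapts the *distributed corruption* model of Chen, Caramanis and Mannor (2013); see also Alqallaf et al. (2009). For sparse regression, Chen et al. prove the same guarantee under distributed corruption as under row corruption. We show that in offline RL the two models have different exponents. The mechanism is related to the trade-off between accuracy and smoothness of soft-max maps (Epasto et al., 2020). Our lower bound, however, applies to every learner and imposes no smoothness on its policy.

## 2 PRELIMINARIES

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\|z\|_\Sigma^2=z^\top\Sigma z$. The vectors $e_j$ form the standard basis, and $c,C$ are positive absolute constants.

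**MDPs.** We consider an episodic MDP with a countable state space $\mathcal X$, an ordered set of $A\ge2$ actions, horizon $H$, a known initial state $x_1$, and rewards $R_h\in[0,1]$ with means $r_h$. A state is presented as its *feature table* $\Phi(x)\in[-1,1]^{A\times d}$. Row $a$ is $\phi(x,a)$, and column $j$, written $\Phi_j(x)$, is feature $j$. We write $V^\pi$ for the value of $\pi$ at $x_1$ and set $\mathrm{SubOpt}(\pi)=\max_{\pi'}V^{\pi'}-V^\pi$.

**Assumption 1 (Sparse linear MDP).** There are vectors $\theta_h$ and vectors of signed measures $\mu_h$, all supported on one set of at most $s$ *relevant* coordinates, such that
$$r_h(x,a)=\langle\phi(x,a),\theta_h\rangle,\qquad P_h(\cdot\mid x,a)=\langle\phi(x,a),\mu_h(\cdot)\rangle .$$
Moreover, $\|\theta_h\|_1\le B$ and $\sum_j|\mu_{h,j}|(\mathcal X)\le B$.

Since $\langle\phi,\mu_h(\mathcal X)\rangle=1$, we have $B\ge1$. Equality forces the transitions to be independent of $(x,a)$, so we keep $B$ as a parameter. Put
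$$W=BH,\qquad G=3BW,\qquad \mathcal W=\{z:\|z\|_1\le W,\ \|z\|_0\le s\}.$$
For bounded $V$, let $\mathcal P_hV=\theta_h+\int V\,d\mu_h$. This vector is $s$-sparse, has $\ell_1$-norm at most $B(1+\|V\|_\infty)$, and satisfies $\phi^\top\mathcal P_hV=r_h+P_hV$. Hence every Markov policy has $Q_h^\pi=\phi^\top w_h^\pi$ with $w^\pi_h\in\mathcal W$.

**Offline data set.** The clean data are $N$ independent trajectories of a behaviour policy $\nu$. Let $\Sigma_h=\mathbb E_\nu[\phi(x_h,a_h)\phi(x_h,a_h)^\top]$.

**Definition 1 (Cellwise corruption).** After seeing the clean data, the adversary may do the following.

- For each pair $(h,j)$, it may change $\Phi_j(x_h)$ in at most $\epsilon N$ trajectories.
- For each $h$, it may change $(a_h,R_h)$ in at most $\epsilon N$ trajectories.

These sets of trajectories may all differ. Changed entries stay in their allowed ranges, which the learner can enforce by clipping. The learner knows $s,B,\epsilon$, and its policy is evaluated in the uncorrupted MDP.

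For $\kappa\ge1$, call a policy $\pi$ *$\kappa$-covered* if
$$\mathbb E_\pi\big[(\phi(x_h,a_h)^\top z)^2\big]\le\kappa\|z\|_{\Sigma_h}^2\qquad\text{for all $h$ and all $z$ with }\|z\|_0\le2s.$$
Call it *fully $\kappa$-covered* if this holds for every $z$. The next assumption is that of Tran et al. (2025).

**Assumption 2 (Sparse single-policy concentrability).** Some optimal Markov policy $\pi_\star$ is $\kappa$-covered.

For a failure probability $\delta\in(0,1)$, we set $\iota=\log(6dHN/\delta)$ and $\zeta=\sqrt{\iota/N}$.

## 3 ROBUST BELLMAN ERROR ESTIMATION

The policies that we construct are defined on all tables in $[-1,1]^{A\times d}$. Take such a policy $\pi$ and weights $w=(w_h)_{h\le H}$ with $\|w_h\|_1\le W$ and $w_{H+1}=0$. Define
$$V_h^{\pi,w}(x)=\langle\pi_h(x),\Phi(x)w_h\rangle,\qquad v_h=w_h-\mathcal P_hV^{\pi,w}_{h+1}.$$
The Bellman error at stage $h$ is $\phi^\top v_h$. For trajectory $i$, let $\phi_i=\phi(x_h^i,a_h^i)$ and $\rho_i=\phi_i^\top w_h-R_h^i-V_{h+1}^{\pi,w}(x^i_{h+1})$. We estimate $\|v_h\|_{\Sigma_h}^2$ by
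$$\widehat{\mathcal E}_h(\pi,w)=\max_{\|u\|_1\le G}\ \frac1N\sum_{i=1}^N\Big[2(\phi_i^\top u)\rho_i-(\phi_i^\top u)^2\Big],\tag{1}$$
computed on the corrupted data. Let $\widetilde{\mathcal E}_h$ be the same quantity on the clean data.

### 3.1 The Effect of Corruption

An $\ell_1$-bounded linear function changes by $O(\epsilon)$ on average under cellwise corruption. A policy can change much more, because a small change in its score may switch its action.

**Definition 2 (Stability).** A policy is *$L$-stable* if, for each $h$, there is $\lambda\in\mathbb R_+^d$ with $\|\lambda\|_1\le L$ such that
$$\|\pi_h(\Phi)-\pi_h(\Phi')\|_1\le2\sum_j\lambda_j\,\mathbb I\{\Phi_j\ne\Phi_j'\}\qquad\text{for all tables }\Phi,\Phi'.$$

We use two examples.

- The policy $\pi_h=\mathrm{softmax}(\Phi\upsilon_h)$ is $\max_h\|\upsilon_h\|_1$-stable. Indeed, the derivative of softmax in direction $y$ has $\ell_1$-norm $\sum_a\pi_a|y_a-\langle\pi,y\rangle|\le\|y\|_\infty$.
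- A policy is *$\ell$-greedy* if each $\pi_h$ picks the first maximiser of $\Phi\upsilon_h$ for some $\upsilon_h$ with $\|\upsilon_h\|_0\le\ell$. Such a policy is $\ell$-stable.

**Proposition 1.** *If $\pi$ is $L$-stable with $L\ge1$, then $|\widehat{\mathcal E}_h(\pi,w)-\widetilde{\mathcal E}_h(\pi,w)|\le22G^2L\epsilon$ for all $h$ and $w$.*

### 3.2 The Effect of Sampling

The adversary sees all the data, so we need bounds that are uniform over policies. Let $T=\lceil1/\zeta\rceil$ and $E=\{0,\pm e_1,\dots,\pm e_d\}$. Let $\Pi$ consist of the softmax policies whose parameters have the form $\upsilon_h=(L/T)(b_1+\dots+b_T)$ with $L\in[T]$ and $b_t\in E$.

**Proposition 2.** *(a) Suppose $N\ge\iota$. With probability at least $1-2\delta/3$, for all $\pi\in\Pi$, $w$ and $h$,*
$$\|v_h\|_{\Sigma_h}^2\le2\widetilde{\mathcal E}_h+52G^2\zeta,\qquad\text{and}\qquad\widetilde{\mathcal E}_h\le25G^2\zeta\ \text{ if }v_h=0.$$
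*(b) Let $\zeta_\ell=\sqrt{\ell(\iota+\log A)/N}$. With probability at least $1-\delta$, we have $\big|\widetilde{\mathcal E}_h-\|v_h\|_{\Sigma_h}^2\big|\le CG^2\zeta_\ell$ for all $\ell$-greedy $\pi$ and all $w$ and $h$.*

## 4 WHY LSVI SUCCEEDS UNDER BROAD COVERAGE

Value iteration backs up $\max_a\phi^\top w$. This maximum is Lipschitz in the features even when the maximising action is unstable, so no restriction on the policy is needed.

We use a regression step in the style of the Dantzig selector (Candès and Tao, 2007). Set $\widehat Q_{H+1}=0$. For $h=H,\dots,1$, choose
$$\widehat w_h\in\arg\min_{z\in\mathcal W}\Big\|\frac1N\sum_i\phi_i\Big(\phi_i^\top z-R_h^i-\max_a\widehat Q_{h+1}(x^i_{h+1},a)\Big)\Big\|_\infty,\tag{2}$$
and let $\widehat Q_h$ be $\phi^\top\widehat w_h$ clipped to $[0,H+1-h]$. Return the greedy policy $\widehat\pi$.

**Proposition 3.** *Suppose Assumption 1 holds, and let $\gamma=\epsilon+\sqrt{s\iota/N}$. With probability at least $1-\delta$:*

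*(a) If every policy is $\kappa$-covered, then $\mathrm{SubOpt}(\widehat\pi)=O(BH^2\sqrt{\kappa\gamma})$.*

*(b) If $\Sigma_h\succeq\xi I$ for all $h$, then $\mathrm{SubOpt}(\widehat\pi)=O(BH^2s\gamma/\xi)$.*

The proof uses coverage of the learned policy. Assumption 2 does not provide this, so we next evaluate candidate policies pessimistically. Their stability then matters.

## 5 STABLE ACTOR-CRITIC METHODS

Given a policy $\pi$ and a tolerance $\alpha$, the critic solves
$$\underline V(\pi,\alpha)=\min\big\{V_1^{\pi,w}(x_1):\ w_h\in\mathcal W\text{ and }\widehat{\mathcal E}_h(\pi,w)\le\alpha\text{ for all }h\big\}.\tag{3}$$
If (3) is infeasible, the learner may return any policy. This does not happen on the events used below.

### 5.1 Stable AC with Single Concentrability

**Algorithm 1 (Stable Actor-Critic).** For each $L\in[T]$, set $\alpha_L=25G^2(\zeta+L\epsilon)$ and $\upsilon_{1,h}=0$. Then, for $t=1,\dots,T$:

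1. Let $\pi_{t,h}=\mathrm{softmax}(\Phi\upsilon_{t,h})$.
2. **Critic.** Solve (3) for $(\pi_t,\alpha_L)$, obtaining weights $w_t$.
3. **Actor.** For each $h$, draw $b_{t,h}=\mathrm{sign}(w_{t,h,j})e_j$ with probability $|w_{t,h,j}|/W$, and $b_{t,h}=0$ with the remaining probability. Set $\upsilon_{t+1,h}=\upsilon_{t,h}+(L/T)b_{t,h}$.

Return the policy with the largest value $\underline V(\pi_t,\alpha_L)$ over all pairs $(L,t)$.

Run $L$ produces only $L$-stable policies, and the sampled update keeps them in the finite class $\Pi$.

**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 1 returns $\widehat\pi$ with*
$$\mathrm{SubOpt}(\widehat\pi)\le CB^2H^2\Big[(\kappa\epsilon\log A)^{1/3}+\sqrt{\kappa+\log(A/\delta)}\,\Big(\frac{\iota}{N}\Big)^{1/4}\Big].$$
*If $\pi_\star$ is fully $\kappa$-covered, the $\ell_0$-constraint in (3) can be dropped and the bound is attained in polynomial time.*

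*Proof sketch.* In run $L$, the actor's average regret is about $H^2\log(A)/L$. By Proposition 1, the critic's error along $\pi_\star$ is about $H^2\sqrt{\kappa L\epsilon}$. Balancing these gives the cube root. Every critic value is a valid lower bound, so the final selection does at least as well as the bound for the balancing $L$. ∎

**Remark 1 (Trajectory corruption).** If at most $\epsilon N$ whole trajectories are corrupted, then $|\widehat{\mathcal E}_h-\widetilde{\mathcal E}_h|\le6G^2\epsilon$ for every policy, since each summand of (1) is at most $3G^2$ in absolute value. One may then use $\alpha_1$ in every run. The same proof, with $L=\lceil\sqrt{T\log A}\rceil$, gives $\sqrt{\kappa\epsilon}$ in place of the cube root.

### 5.2 When the Covered Policy Is Sparse

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $\pi_\star$ is $\ell$-greedy. Let $\alpha=CG^2\zeta_\ell+22G^2\ell\epsilon$, with $C$ from Proposition 2(b). Let $\widehat\pi$ maximise $\underline V(\pi,\alpha)$ over $\ell$-greedy policies. With probability at least $1-\delta$,*
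$$\mathrm{SubOpt}(\widehat\pi)=O\Big(B^2H^2\big(\sqrt{\kappa\ell\epsilon}+\sqrt{\kappa\zeta_\ell}\big)\Big).$$

We do not claim that this maximisation is efficient. Running both methods and keeping the policy with the larger critic value attains the smaller of the two bounds, with probability at least $1-2\delta$.

**Remark 2 (Ties).** The policy that picks the first maximiser of $Q^\star$ is $s$-greedy. If this policy is covered, Theorem 2 applies with $\ell=s$. When several actions are optimal, however, the covered optimal policy may choose among them using irrelevant features. Then $\ell$ can be much larger than $s$. The lower bound treats both cases.

## 6 WHY THE CUBE ROOT CANNOT BE AVOIDED

**Theorem 3.** *Let $H\ge3$, $\kappa\ge24$, $0<\kappa\epsilon\le1/10$ and $\ell\ge7$. Suppose*
$$A\ge\frac9{\kappa\epsilon},\qquad d\ge\frac{18}{(\kappa\epsilon)^2},\qquad N\ge\frac C\epsilon\log\frac H\epsilon .$$
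*For every learner, there are an instance satisfying Assumption 1 with $B=6$, a fully $\kappa$-covered $\ell$-greedy optimal policy, and a cellwise adversary such that*
$$\mathbb E[\mathrm{SubOpt}(\widehat\pi)]\ge c\min\Big\{1,\ H^2\sqrt{\kappa\ell\epsilon},\ H^2\Big(\frac{\kappa\epsilon\log A}{\log(1/(\kappa\epsilon))}\Big)^{1/3}\Big\}.$$
*This holds even if the learner knows the behaviour policy and the rewards, and may output randomised history-dependent policies. In addition, either one of the following can be imposed.*

*(a) The sparsity is $s=6$, and the adversary changes only irrelevant features.*

*(b) The sparsity is $s=\ell$, and the covered policy picks the first maximiser of $Q^\star$.*

Taking $\ell=d$ in (a) shows that the corruption term of Theorem 1 is nearly optimal already for $s=6$. Part (b) shows that the cube root does not depend on unusual tie-breaking. With the canonical optimal policy, the rate is $H^2\sqrt{\kappa s\epsilon}$ up to constants for $s\le(\kappa\epsilon)^{-1/3}$, and it saturates at the cube root for larger $s$.

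*Proof sketch.* In the simplest case, a state displays one of $1/q$ advisers and a pair of items that this adviser recommends. The agent must pick an item. One unknown item is toxic, and one unknown adviser must be obeyed. The optimal policy always picks a recommended item that is not toxic.

Ignoring the advice carries risk of order $q$. With probability $q$, the dynamics plant the toxic item in the recommended pair, so following the advice also carries risk of order $q$.

Linear extrapolation lets the data cover the optimal policy while containing planted states at frequency only about $q^2/\kappa$. These states are spread over the $1/q$ advisers, and each can be disguised by editing the single feature of its adviser. The cost per feature is thus of order $q^3/\kappa$, which allows $q\asymp(\kappa\epsilon)^{1/3}$. Displaying several advisers at once gives the dependence on $\log A$. Repeating the construction, with mistakes ending all future reward, gives $H^2$. ∎

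## 7 CONCLUSION

Under single-policy coverage, per-feature corruption changes the optimal exponent of $\epsilon$ to $1/3$, while trajectory corruption admits the exponent $1/2$. A policy may need many features to stay where the data are informative, even when few features determine the model. Each of those features gives the adversary a separate budget.

Our bounds leave a factor $\log^{1/3}(1/(\kappa\epsilon))$ in the cube-root regime, and we have not optimised the sampling terms. The main open case is $A\ll1/(\kappa\epsilon)$, where the upper bounds hold but our construction does not apply.

## A Properties of Sparse Linear MDPs

For $\|w_h\|_1,\|w_{h+1}\|_1\le W$, we have
$$\|v_h\|_1\le W+B(1+W)\le G,\qquad|\rho_i|\le2W+1\le G.$$
If $w_h\in\mathcal W$, then $v_h$ is $2s$-sparse.

We also use a standard identity. Let $Q_h$ be bounded functions, and put $V_h=\langle\pi_h,Q_h\rangle$, $V_{H+1}=0$ and $\Delta_h=Q_h-r_h-P_hV_{h+1}$. For every Markov policy $\pi'$,
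$$V^{\pi'}-V_1(x_1)=\sum_{h}\mathbb E_{\pi'}\big[\langle\pi_h'-\pi_h,Q_h\rangle(x_h)-\Delta_h(x_h,a_h)\big].\tag{4}$$
Indeed, the $h$-th term equals $\mathbb E_{\pi'}[r_h+V_{h+1}(x_{h+1})-V_h(x_h)]$, and the sum telescopes.

## B Proof of Section 3

### B.1 Proof of Proposition 1

By the *average change* of a quantity we mean the mean, over trajectories, of the absolute difference between its clean and corrupted values.

The average change of $\phi_i^\top u$ is at most $4\|u\|_1\epsilon$. Feature edits contribute $2\sum_j|u_j|\epsilon$, and action edits contribute $2\|u\|_1\epsilon$. For two next-state tables,
$$|V_{h+1}^{\pi,w}(\Phi)-V_{h+1}^{\pi,w}(\Phi')|\le\|(\Phi-\Phi')w_{h+1}\|_\infty+W\|\pi_{h+1}(\Phi)-\pi_{h+1}(\Phi')\|_1 .$$
So the next-state value has average change at most $2W\epsilon+2WL\epsilon$. The average change of $\rho_i$ is therefore at most $(4W+1+2W+2WL)\epsilon\le3GL\epsilon$.

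On $[-G,G]^2$, the function $2g\rho-g^2$ is $4G$-Lipschitz in $g$ and $2G$-Lipschitz in $\rho$. For each $u$, the objective in (1) thus changes by at most $16G^2\epsilon+6G^2L\epsilon\le22G^2L\epsilon$. The same holds for its maximum. ∎

### B.2 Proof of Proposition 2

All data in this proof are clean.

**Part (a).** We bound an offset process (Liang et al., 2015) using Maurey's sampling argument (Pisier, 1981). Write $\rho_i=\phi_i^\top v_h+\eta_i$. Given the stage-$h$ state–action pairs, and for fixed $(\pi_{h+1},w_{h+1})$, the $\eta_i$ are independent, centred and bounded by $G$. Define
$$F(u)=\frac1N\sum_i\Big[2(\phi_i^\top u)\eta_i-\tfrac12(\phi_i^\top u)^2\Big].$$
Hoeffding's lemma gives $\mathbb E\exp\big(NF(u)/(4G^2)\big)\le1$. Hence $F(u)\le12G^2T\iota/N$ except with probability $e^{-3T\iota}$.

Take a union bound over:

- the $H$ stages;
- the at most $T(3d)^T$ rules $\pi_{h+1}$;
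- the $2d$ vectors $w_{h+1}=\pm We_j$;
- the at most $(3d)^T$ vectors $u'=(G/T)(b_1+\dots+b_T)$ with $b_t\in E$.

Since $T\le N$ and $3d\le e^\iota$, the total failure probability is at most $\delta/3$. Since $T\le2/\zeta$, we obtain $F(u')\le24G^2\zeta$ in all these cases. The function $F$ is affine in $w_{h+1}$, so the bound extends to all $\|w_{h+1}\|_1\le W$.

For any $\|u\|_1\le G$, draw $b_1,\dots,b_T\in E$ independently with mean $u/G$. Then $\mathbb Eu'=u$ and $\mathrm{Var}(\phi_i^\top u')\le G^2/T$. Therefore
$$F(u)\le\mathbb EF(u')+\frac{G^2}{2T}\le25G^2\zeta .$$
If $v_h=0$, this gives $\widetilde{\mathcal E}_h\le\max_uF(u)\le25G^2\zeta$.

For general $v_h$, let $\widetilde\Sigma_h=\frac1N\sum_i\phi_i\phi_i^\top$. Choosing $u=v_h$ in (1) gives
$$\widetilde{\mathcal E}_h\ge\tfrac12\|v_h\|^2_{\widetilde\Sigma_h}-F(-v_h)\ge\tfrac12\|v_h\|^2_{\widetilde\Sigma_h}-25G^2\zeta .$$
By Hoeffding's inequality, all entries of all the matrices $\widetilde\Sigma_h-\Sigma_h$ are at most $2\zeta$ in absolute value, except with probability $\delta/3$. On that event, $\|v_h\|^2_{\Sigma_h}\le\|v_h\|^2_{\widetilde\Sigma_h}+2G^2\zeta$. This proves (a).

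**Part (b).** The objective in (1) is a linear combination of the empirical means of
$$\phi_j(x_h,a_h)\phi_k(x_h,a_h),\qquad\phi_j(x_h,a_h)R_h,\qquad\phi_j(x_h,a_h)\,\phi_k\big(x_{h+1},\pi_{h+1}(x_{h+1})\big),$$
where $j,k$ index coordinates. Its coefficients have total absolute value at most $3G^2$.

On $N$ given states, and for a given support, an $\ell$-greedy rule is determined by the signs of $N\binom A2$ linear forms in $\ell$ variables. Any $n$ such forms have at most $(2n+1)^\ell$ sign patterns. The displayed $[-1,1]$-valued functions therefore have at most $3d^2(dNA^2)^\ell$ restrictions to any sample.

Symmetrisation, Massart's finite-class lemma and McDiarmid's inequality bound all their deviations by $O(\zeta_\ell)$, simultaneously over $h$, with probability at least $1-\delta$. The population objective is $2u^\top\Sigma_hv_h-\|u\|_{\Sigma_h}^2$. Its maximum is $\|v_h\|_{\Sigma_h}^2$, attained at the feasible point $u=v_h$. ∎

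## C Proof of Section 4

Consider the vector in (2) as a function of $z\in\mathcal W$ and of the weight $z'\in\mathcal W$ that defines $\widehat Q_{h+1}$. Each coordinate of each summand is bounded by $2W$ and is $1$-Lipschitz in $z$ and in $z'$ for the $\ell_1$-norm.

The set $\mathcal W$ has a $(W/N)$-net of size at most $(3dN)^s$. Hoeffding's inequality and a union bound show that, on clean data, the vector is uniformly within $O(W\sqrt{s\iota/N})$ of its mean in $\ell_\infty$. Maximising over actions and clipping are $1$-Lipschitz. The calculation of Appendix B.1 therefore shows that corruption moves the vector by $O(W\epsilon)$.

The population vector is $\Sigma_h(z-w_h^\circ)$, where $w_h^\circ=\mathcal P_h\max_a\widehat Q_{h+1}(\cdot,a)\in\mathcal W$. Put $v=\widehat w_h-w_h^\circ$. Comparing $\widehat w_h$ with $w_h^\circ$ in (2) gives $\|\Sigma_hv\|_\infty\le CW\gamma$, and hence
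$$\|v\|_{\Sigma_h}^2\le CW\gamma\|v\|_1 .$$

Clipping cannot increase the Bellman error, so $|\Delta_h|\le|\phi^\top v|$. Apply (4) to $(\widehat\pi,\widehat Q)$, once with $\pi'$ an optimal policy $\pi_\star$ and once with $\pi'=\widehat\pi$. Since $\widehat\pi$ is greedy,
$$\mathrm{SubOpt}(\widehat\pi)\le\sum_h\big(\mathbb E_{\pi_\star}|\Delta_h|+\mathbb E_{\widehat\pi}|\Delta_h|\big).$$
In case (a), each expectation is at most $\sqrt\kappa\|v\|_{\Sigma_h}=O(W\sqrt{\kappa\gamma})$, since $\|v\|_1\le2W$. In case (b), $\xi\|v\|_1^2/(2s)\le\|v\|_{\Sigma_h}^2$, so $|\Delta_h|\le\|v\|_1=O(Ws\gamma/\xi)$. ∎

## D Proof of Section 5

### D.1 Proof of Theorem 1

We may assume $N\ge\iota$, $T\ge\log A$ and $\kappa\epsilon\le1$, since otherwise the bound is trivial. Work on the event of Proposition 2(a).

**Critic.** Every iterate of run $L$ belongs to $\Pi$ and is $L$-stable. By Propositions 1 and 2, the true weights $w^{\pi_t}$ are feasible in (3). Hence $\underline V(\pi_t,\alpha_L)\le V^{\pi_t}$. The same propositions show that every feasible $w$ satisfies
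$$\|v_h\|_{\Sigma_h}^2\le2(\alpha_L+22G^2L\epsilon)+52G^2\zeta\le5\alpha_L .$$
By (4) and Assumption 2,
$$V^{\pi_\star}-\underline V(\pi_t,\alpha_L)\le\sum_h\mathbb E_{\pi_\star}\big[\langle\pi_{\star,h}-\pi_{t,h},\Phi w_{t,h}\rangle(x_h)\big]+H\sqrt{5\kappa\alpha_L}.\tag{5}$$

**Actor.** Fix $L$. At each state, the actor runs exponential weights with step $L/T$ on the gains $\Phi b_{t,h}\in[-1,1]^A$. The standard regret bound (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) gives
$$\frac1T\sum_t\langle\pi_{\star,h}-\pi_{t,h},\Phi b_{t,h}\rangle\le\frac{\log A}L+\frac L{2T}.$$
Given the data, the variables
$$X_t=\sum_h\mathbb E_{\pi_\star}\big[\langle\pi_{\star,h}-\pi_{t,h},\Phi(w_{t,h}/W-b_{t,h})\rangle(x_h)\big]$$
are martingale differences bounded by $4H$. By Azuma's inequality, $\sum_tX_t\le4H\sqrt{2T\log(3/\delta)}$ except with probability $\delta/3$.

**Conclusion.** The value of the returned policy is at least every computed critic value. Averaging (5) over $t$ therefore gives
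$$\mathrm{SubOpt}(\widehat\pi)\le CB^2H^2\Big[\frac{\log A}L+\frac LT+\sqrt{\frac{\log(3/\delta)}T}+\sqrt{\kappa\zeta}+\sqrt{\kappa L\epsilon}\Big].$$
Apply this with the deterministic choice
$$L=\Big\lceil\min\big\{(\log A)^{2/3}(\kappa\epsilon)^{-1/3},\ \sqrt{T\log A}\big\}\Big\rceil\in[T].$$
Since $1/T\le\zeta$, the stated bound follows.

**Running time.** The $\ell_0$-constraint was used only to apply Assumption 2 to $v_h$, so it is unnecessary under full coverage. The function $\widehat{\mathcal E}_h(\pi,\cdot)$ is a maximum of affine functions, and evaluating it is a concave quadratic maximisation. We can thus minimise the Lipschitz convex function
$$V_1^{\pi,w}(x_1)+\frac{3W}{\alpha_L}\sum_h\big(\widehat{\mathcal E}_h(\pi,w)-\alpha_L\big)_+$$
over the product of the $\ell_1$-balls, to accuracy $1/N$, in polynomial time. Comparison with $w^\pi$ shows that the solution satisfies $V_1^{\pi,w}(x_1)\le V^\pi+1/N$ and $\widehat{\mathcal E}_h\le2\alpha_L$. Using this solution, with $V_1^{\pi,w}(x_1)$ as its critic value, changes only the constant. ∎

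### D.2 Proof of Theorem 2

The critic value depends on a greedy policy only through its actions on finitely many tables, so a maximiser exists. By Propositions 1 and 2(b), $\big|\widehat{\mathcal E}_h-\|v_h\|_{\Sigma_h}^2\big|\le\alpha$ for all $\ell$-greedy policies. Thus the true weights are feasible, and all feasible weights have $\|v_h\|_{\Sigma_h}^2\le2\alpha$. By (4) with $\pi=\pi'=\pi_\star$,
$$V^{\widehat\pi}\ge\underline V(\widehat\pi,\alpha)\ge\underline V(\pi_\star,\alpha)\ge V^{\pi_\star}-H\sqrt{2\kappa\alpha}.\qquad∎$$

## E Proof of Section 6

### E.1 Parameters

Write $\tau=\kappa\epsilon$ and $\ell'=\ell-5$. Let $m_0$ be the largest integer with $m_0\le1/\tau$ and $\lceil8m_0/\tau\rceil^{m_0}<A$. The value $1$ qualifies. Also $\lceil8m/\tau\rceil<\tau^{-3}$ for $m\le1/\tau$. Hence
$$m_0\ge\frac12\min\Big\{\frac1\tau,\ \frac{\log A}{3\log(1/\tau)}\Big\}.$$
Define
$$q=\tfrac1{16}\min\big\{1,\sqrt{\tau\ell'},(\tau m_0)^{1/3}\big\},\qquad M=\min\{\ell',\lfloor1/q\rfloor\},\qquad m=\min\{m_0,\lfloor\ell'/M\rfloor\},$$
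$$n=\lceil8m/\tau\rceil,\qquad K=\min\{\lfloor H/3\rfloor,\lfloor1/(16q)\rfloor\},\qquad p=8q^2/\kappa .$$
It suffices to prove the lower bound $c\min\{1,H^2q\}$. We have
$$M\ge2,\quad qM\le1,\quad mM\le\ell',\quad Kq\le\tfrac1{16},\quad\frac{Km}n\le\tfrac1{16},\quad8q^2\le\tau mM.\tag{6}$$
The first four inequalities are immediate. The fifth follows from $q\ge\sqrt\tau/16\ge\tau/8$, which gives $n\ge m/q$.

For the last, suppose first that $m=\lfloor\ell'/M\rfloor$. Then $mM\ge\ell'/2$. Otherwise $m=m_0$ and $M=\lfloor1/q\rfloor$, so $mM\ge m_0/(2q)$. In both cases the definition of $q$ gives the inequality.

### E.2 The Instances

There are $n$ *items* and $m$ *slots*. Slot $i$ has $M$ *advisers* $(i,j)$, $j\in[M]$. An instance is indexed by $\omega=(I,J)$, where $I$ is an adviser and $J$ is an item.

**States and features.** The states are a dead state $\bot$, a gate $g=x_1$, calibration states $y_Z$ for $Z\subseteq[n]$, and *menus* $x=(j_i,C_i)_{i\le m}$. In a menu, $j_i\in[M]$ and $C_i\subseteq[n]$ is a pair of distinct items.

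The features are $\mathsf{live},\mathsf{dead},\mathsf{fee},\mathsf{mix}$, one feature $\psi_u$ per item, and one feature $\sigma_{ij}$ per adviser. They do not depend on $\omega$, and unlisted values are zero.

| State | Action | Features |
|---|---|---|
| $\bot$ | any | $\mathsf{dead}=1$ |
| $g$ | $g_0,g_1,g_2,g_3$ | $\mathsf{live}=1$; $(\mathsf{fee},\mathsf{mix})=(0,q),(\frac12,0),(1,0),(\frac12,\frac12)$, respectively |
| menu | slate $a\in[n]^m$ | $\mathsf{live}=1$; $\psi_u=\mathbb I\{u\in\{a_1,\dots,a_m\}\}$; $\sigma_{ij}=\mathbb I\{j_i=j,\ a_i\notin C_i\}$ |
| menu | pass | $\mathsf{live}=\mathsf{fee}=1$ |
| $y_Z$ | any | $\mathsf{live}=1$; $\psi_u=\mathbb I\{u\in Z\}$ |

We use $n^m+1\le A$ action labels. Spare labels copy $g_2$ at the gate and pass at menus. We use $4+n+mM\le18/\tau^2$ features and pad with zero features. Distinct states have distinct tables.

**Rewards and the target policy.** The reward is deterministic and equals $\mathsf{live}-\mathsf{fee}$. Let $\pi_\star$ pick the first maximiser of $-\mathsf{fee}-\psi_J-\sum_{i,j}\sigma_{ij}$. This policy is $\ell$-greedy. It plays $g_0$ at the gate, and at each menu it plays a slate with $a_i\in C_i\setminus\{J\}$ for all $i$.

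**Transitions.** Define three distributions.

- $D_0$ is uniform on menus.
- $D_\omega$ draws a menu from $D_0$ and a uniform slot $i$. Unless $(i,j_i)=I$, it replaces $C_i$ by a uniform pair containing $J$. We call this *planting*.
- $U_\omega$ gives $y_\emptyset$ with probability $1-2/\kappa$. Otherwise it gives $y_Z$, where $Z$ is the set of items that $\pi_\star$ plays at a menu drawn from $(1-q)D_0+qD_\omega$.

The first $2K$ stages form $K$ rounds of two stages. The transition laws are
$$P_h=\mathsf{dead}\cdot\delta_\bot+\begin{cases}\mathsf{live}\cdot D_0+\mathsf{fee}\cdot(U_\omega-D_0)+\mathsf{mix}\cdot(D_\omega-D_0),&h\le2K\text{ odd},\\ \mathsf{live}\cdot\delta_g+z_\omega\cdot(\delta_\bot-\delta_g),&h\le2K\text{ even},\\ \mathsf{live}\cdot\delta_g,&h>2K.\end{cases}$$
The death probability is $z_\omega=\frac12(qM\sigma+\psi_J)$, where
$$\sigma=\sigma_I\ \text{ in case (a)},\qquad\sigma=\frac1{mM}\sum_{i,j}\sigma_{ij}\ \text{ in case (b)}.$$
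These are probability distributions, because $\mathsf{fee}+\mathsf{mix}\le\mathsf{live}$ and $z_\omega\le\mathsf{live}$. They are linear in the features, with $B=6$.

In case (a), the relevant features are the four named ones, $\psi_J$ and $\sigma_I$. In case (b), there are $mM+5\le\ell$ relevant features.

The policy $\pi_\star$ pays no fee and never dies. It earns $H$ and is therefore optimal. In case (b), at the states it visits, the maximisers of $Q^\star$ are exactly the actions with no fee and no death probability. These are the maximisers of its score. So $\pi_\star$ agrees there with the first-maximiser policy of $Q^\star$, and the two have the same occupancy measures.

### E.3 Coverage

At the gate, the behaviour policy plays $g_1,g_2,g_3$ with probabilities $\frac12,\frac12-p,p$. Elsewhere it plays the pass label. It does not depend on $\omega$, and it never dies.

At odd stages, and at all stages after $2K$, both policies are at the gate. We have
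$$\phi(g,g_0)=(2-2q)\phi(g,g_1)-\phi(g,g_2)+2q\,\phi(g,g_3).$$
By Cauchy–Schwarz and $p\le1/4$, every vector $z$ satisfies
$$(\phi(g,g_0)^\top z)^2\le\Big(8+4+\frac{4q^2}p\Big)\|z\|^2_{\Sigma_h}=\Big(12+\frac\kappa2\Big)\|z\|^2_{\Sigma_h}\le\kappa\|z\|^2_{\Sigma_h}.$$

At an even stage $h\le2K$, the behaviour state is drawn from $U_\omega$ with probability at least $1/2$. With further probability $2/\kappa$, its feature vector has exactly the law of the feature vector under $\pi_\star$. Thus $\pi_\star$ is fully $\kappa$-covered.

### E.4 The Attack

Couple the clean data with a *blank* data set by undoing every planting and replacing every $y_Z$ by $y_\emptyset$. Actions and rewards are unchanged. In the blank data, a gate action with fee $f$ in one of the $K$ rounds leads to $y_\emptyset$ with probability $f$, and to a draw from $D_0$ otherwise. The law of the blank data is therefore independent of $\omega$.

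Undoing a planting in slot $i$ changes only the feature $\sigma_{i,j_i}$, which is never $\sigma_I$. At a given stage of a given trajectory, a fixed adviser feature changes with probability at most
$$\frac p{2mM}=\frac{4q^2}{\kappa mM}\le\frac\epsilon2 .$$

Replacing $y_Z$ changes only the features $\psi_u$ with $u\in Z$, and $J\notin Z$. Under both $D_0$ and $D_\omega$, an item $u\ne J$ lies in a given pair with probability at most $2/n$. So $\psi_u$ changes with probability at most $(2/\kappa)(2m/n)\le\epsilon/2$.

In case (a), only irrelevant features have changed.

The adversary samples the blank data from their conditional law given the clean data. It outputs them if all budgets are respected, and otherwise changes nothing. By Chernoff's bound, the latter event has probability at most
$$18\tau^{-2}H\,e^{-\epsilon N/6}.\tag{7}$$

### E.5 Every Policy Loses on Average

**Lemma 1.** *Let $\omega$ be uniform. Every randomised history-dependent policy $\pi$ satisfies $\mathbb E_\omega[\mathrm{SubOpt}_\omega(\pi)]\ge10^{-4}\min\{1,H^2q\}$.*

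*Proof.* Let $\mathbb P_\omega$ be the trajectory law of $\pi$, and let $\overline{\mathbb P}=\mathbb E_\omega\mathbb P_\omega$. Let $\mathbb Q$ be the law of $\pi$ in a reference process of $K$ rounds. Each reference round consists of the gate followed by an independent menu from $D_0$, and the agent never dies. Let $\mathcal F$ be the event that a fee is paid during these rounds.

**Step 1: comparison with the reference process.** Given a history before round $k$, let $Y_k$ be the set of items played so far. Let $\beta_k(i,j)$ be $qM$ times the number of earlier menus that displayed adviser $(i,j)$. Put
$$\Omega_k=\{(I,J):\ \beta_k(I)\le\tfrac12,\ J\notin Y_k\}.$$
For each slot, $\beta_k$ averages to $q(k-1)\le1/16$ over its advisers. Hence at least $7/8$ of them have $\beta_k\le1/2$. Also $|Y_k|/n\le1/16$ by (6). So $\Omega_k$ contains at least $3/4$ of the instances.

Suppose no fee was paid before round $k$, and let $\omega\in\Omega_k$. The earlier death probabilities sum to at most $\beta_k(I)/2\le1/4$ in case (a), and to at most $Kq/2\le1/4$ in case (b). After $g_0$, a menu $x$ has likelihood ratio
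$$\Lambda_\omega(x)=1-q+q\frac{D_\omega(x)}{D_0(x)}\ \ge\ 1-q+\frac{qn}{2m}\sum_i\mathbb I\{J\in C_i,\ I\ne(i,j_i)\}.\tag{8}$$
The policy's action probabilities cancel in $\mathbb P_\omega/\mathbb Q$. Hence the history up to the gate of round $k$ has likelihood ratio at least $\frac34(1-q)^{k-1}$. We will use that $\frac34(1-q)^K\ge\frac12$.

**Step 2: fees.** Consider a reference history that ends with its first fee, in round $k$. By Step 1, its likelihood ratio is at least $1/2$ for every $\omega\in\Omega_k$. Summing over these histories gives $\overline{\mathbb P}(\mathcal F)\ge\frac38\mathbb Q(\mathcal F)$.

A fee costs at least $1/2$. If $\mathbb Q(\mathcal F)\ge1/2$, the average suboptimality is therefore at least $3/32$. From now on assume $\mathbb Q(\mathcal F)<1/2$.

**Step 3: deaths.** Consider a fee-free reference history $\mathfrak h$ that ends with a slate $a$ at the menu $x$ of round $k$. By Step 1,
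$$\overline{\mathbb P}(\mathfrak h,\text{ then death})\ge\tfrac12\,\mathbb Q(\mathfrak h)\,\mathbb E_\omega\big[\mathbb I\{\omega\in\Omega_k\}\Lambda_\omega(x)z_\omega(x,a)\big].\tag{9}$$
By (8),
$$\Lambda_\omega z_\omega\ge\frac{qM}4\sigma+\frac{qn}{4m}\sum_i\mathbb I\{J=a_i\in C_i,\ I\ne(i,j_i)\}.$$

Call slot $i$ *fresh* if $\beta_k(i,j_i)\le1/2$ and $C_i\cap Y_k=\emptyset$. Each fresh slot contributes at least $q/(12m)$ to the expectation in (9), as follows.

- If $a_i\in C_i$, take $J=a_i$ and any $I\ne(i,j_i)$ with $\beta_k(I)\le1/2$. This contributes at least $\frac{qn}{4m}\cdot\frac1n\cdot(\frac78-\frac12)$.
- If $a_i\notin C_i$ in case (a), take $I=(i,j_i)$ and any $J\notin Y_k$. This contributes at least $\frac{qM}4\cdot\frac1{mM}\cdot\frac{15}{16}$.
- If $a_i\notin C_i$ in case (b), the term $\sigma_{i,j_i}$ contributes at least $\frac q{4m}\cdot\frac34$.

Under $\mathbb Q$, the menu is independent of the past. A slot thus fails to be fresh with probability at most $\frac18+\frac{2Km}n\le\frac14$. Summing (9) over $\mathfrak h$ gives
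$$\overline{\mathbb P}(\text{death in round }k)\ge\frac q{24}\Big(\mathbb Q(\mathcal F^c)-\frac14\Big)\ge\frac q{96}.$$

Deaths in different rounds are disjoint events, and each costs at least $H-2K\ge H/3$. The average suboptimality is therefore at least $HKq/288$. Finally, $K\ge\min\{H/6,1/(32q)\}$, which proves the lemma. ∎

### E.6 Proof of Theorem 3

Draw $\omega$ uniformly. On blank data, the learner's output is independent of $\omega$, so Lemma 1 applies to it. The learner's actual input differs from the blank data with probability at most (7), and suboptimality lies in $[0,H]$. Thus
$$\mathbb E[\mathrm{SubOpt}(\widehat\pi)]\ge10^{-4}\min\{1,H^2q\}-18\tau^{-2}H^2e^{-\epsilon N/6}.$$
We have $q\ge\tau/8$ and $\tau\ge\epsilon$. So the second term is at most half of the first once $N\ge C\epsilon^{-1}\log(H/\epsilon)$. Some $\omega$ attains at least this average, and substituting the value of $q$ completes the proof. ∎
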